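# Strict Complementarity and Smoothness of the Limit of the Steepest Descent Method for the Exponential Penalty in Linear Programming

Claude

*Autonomous unpublished manuscript*

Let $f(x,r)$ be the exponential penalty function of a linear program with a nonempty bounded optimal set $S$, and let $r(t)>0$ be a $C^1$ function decreasing to $0$. Every solution of $\dot u(t)=-\nabla_xf(u(t),r(t))$ tends to a point $u_\infty\in S$. We ask how $u_\infty$ depends on the initial point $u_0$. We first prove that $u_\infty$ lies in the relative interior of $S$, however fast $r$ decreases. Suppose next that $\kappa=\limsup r(t)\ln t$ is finite (otherwise $u_\infty$ is known to be independent of $u_0$). Then $u_0\mapsto u_\infty$ is of class $C^2$ for every such program if and only if $r(t)^{-1}\int_t^\infty e^{-\kappa/r(s)}ds$ has upper limit $+\infty$. In that case, which includes $\kappa=0$, the map is a submersion of Gevrey order 2 into the relative interior of an explicit polytope. It is real analytic if $\dot r\,e^{\kappa/r}\to0$. An example in the plane shows that the order 2 cannot be lowered in general.

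**Keywords:** linear programming, exponential penalty, steepest descent, limit map, strict complementarity, Gevrey classes.

**Mathematics Subject Classification:** 90C05, 90C31, 34D05, 37C60.

## 1. Introduction

This paper is concerned with the equation

$$(E)\qquad \dot u(t)=-\nabla_xf(u(t),r(t)),\qquad u(t_0)=u_0,$$

where

$$f(x,r)=c'x+r\sum_{i=1}^m\exp[(A_ix-b_i)/r]$$

is the exponential penalty function of the linear program

$$(P)\qquad \min\{c'x:\ x\in\mathbb R^n,\ Ax\le b\}.$$

Every program considered below has a nonempty bounded optimal set $S$, so that $A$ has rank $n$. The function $r$ is a *schedule*, by which we mean a nonincreasing $C^1$ function from $[0,\infty)$ to $(0,\infty)$ which tends to $0$.

Cominetti [4] proved that $u(t)$ tends to some $u_\infty\in S$ under either of two hypotheses, called Fast Decay and Slow Decay. In terms of the exponent

$$\kappa=\inf\Big\{\alpha>0:\int_0^\infty e^{-\alpha/r(t)}dt<\infty\Big\},$$

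they amount to $\kappa=0$ and $\kappa=\infty$ respectively. Under Slow Decay the limit is always the same point, the centroid of $S$. Baillon and Cominetti [3] later obtained convergence with no hypothesis on the rate of decay, and also studied the associated multipliers. Convergence theorems for more general penalties and evolution equations are given in [1], [2], [5].

Thus every schedule defines a *limit map* $\Phi:u_0\mapsto u_\infty$, which is nonexpansive because $f(\cdot,r)$ is convex. Is it smooth? We have not found this question in the literature.

There is reason to expect a negative answer. For a fast schedule, $(E)$ is usually viewed as a perturbation of the projected gradient flow of $(P)$, whose limit map has corners. For the program

$$(P_*)\qquad \min\{-z:\ z\le0,\ z+y\le1,\ z-y\le1\}$$

that flow takes a feasible point $(y,z)$ to $(\max\{-1,\min\{y,1\}\},0)$, and so collapses open sets onto vertices. The classical results on smooth limit maps and asymptotic phase [7], [8] do not apply to $(E)$. They concern a fixed smooth system, whereas the derivatives of $\nabla_xf$ blow up as $r\to0$.

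We show that $(E)$ behaves quite differently from the projected gradient flow. For every schedule, $u_\infty$ lies in the relative interior of $S$ (Corollary 3.5). This is the strict complementarity property known for interior-point methods [9], although the trajectories of $(E)$ need not be feasible or start near a central path.

When $\kappa<\infty$, the regularity of $\Phi$ is governed by two conditions:

$$\text{Tail Condition:}\qquad\limsup_{t\to\infty}\frac1{r(t)}\int_t^\infty e^{-\kappa/r(s)}ds=+\infty,$$

$$\text{Slope Condition:}\qquad\lim_{t\to\infty}\dot r(t)\,e^{\kappa/r(t)}=0 .$$

The integral is allowed to be infinite, so the Tail Condition holds for every Fast Decay schedule. It also follows from the Slope Condition by integration.

The Tail Condition is necessary and sufficient for $\Phi$ to be $C^2$ for every program. When it holds, $\Phi$ has constant rank and is $C^\infty$, indeed Gevrey of order 2 (Theorem 4.2). Under the Slope Condition $\Phi$ is real analytic (Theorem 4.3). This covers the power schedules, and also $r(t)=1/\ln t$, the example given in [4] of a schedule which is neither fast nor slow. Finally, for the program $(P_*)$ there are smooth Fast Decay schedules for which $\Phi$ is not Gevrey of any order less than 2 (Theorem 4.4).

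Section 2 collects the facts we need about the penalty trajectory. Section 3 locates the limit, and Section 4 treats its dependence on the initial point.

## 2. Preliminaries

Let $s_i(x)=b_i-A_ix$ be the slack of the $i$-th constraint, and let $a=\max_i\|A_i\|$. We write $\operatorname{ri}$ for the relative interior. The letter $C$ denotes positive constants which may change from line to line.

We use the following results of Cominetti and San Martín [6], which are also recalled in [4, Section 2]. The function $f(\cdot,r)$ has a unique minimizer $x(r)$, and this depends smoothly on $r$. As $r\to0$ it tends to a point $x^*\in\operatorname{ri}S$, the *centroid*. There is a constant $M$ such that $\|dx/dr\|\le M$ on $(0,r(0)]$.

Put $s_i^*=s_i(x^*)$, $\lambda_i(r)=e^{-s_i(x(r))/r}$ and $K=e^{aM}$. Then

$$c+\sum_i\lambda_i(r)A_i'=0,\qquad\|x(r)-x^*\|\le Mr,\qquad K^{-1}\le\lambda_i(r)\,e^{s_i^*/r}\le K.\tag{2.1}$$

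The exponent $\kappa$ equals $\limsup r(t)\ln t$. Indeed, if the monotone function $e^{-\alpha/r(t)}$ is integrable, then it is $o(1/t)$, and the opposite inequality follows by comparison with powers of $t$. The same kind of exponent appears in Hajek's theorem on simulated annealing [10].

If $\kappa=\infty$, every solution tends to $x^*$ [4, Theorem 3.3]. *Except in Corollary 3.5 we assume from now on that $\kappa<\infty$.* Define

$$I_\kappa=\{i:s_i^*\le\kappa\},\qquad V=\{d:A_id=0\text{ for all }i\in I_\kappa\},$$

$$S_\kappa=\{x\in x^*+V:\ s_i(x)\ge\kappa\text{ for all }i\notin I_\kappa\}.$$

Nested polytopes of this type go back to the construction of the nucleolus in [11]. The point $x^*$ satisfies the last inequalities strictly. Hence $S_\kappa$ has affine hull $x^*+V$, and $\operatorname{ri}S_\kappa$ is obtained by making those inequalities strict.

The set $I_0$ consists of the constraints active on all of $S$. Letting $r\to0$ in (2.1) shows that $c$ lies in the span of the $A_i'$, $i\in I_0$. It follows that $S_0=S$, and that $S_\kappa\subset\operatorname{ri}S$ when $\kappa>0$.

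**Lemma 2.1.** *If $A_id=0$ for $i\in I_0$ and $A_id\le0$ for $i\in I_\kappa$, then $d\in V$.*

**Proof.** We have $c'd=0$, so $\sum_ie^{\kappa/r}\lambda_i(r)A_id=0$. By (2.1), the terms with $i\notin I_\kappa$ tend to $0$ with $r$. Each remaining term is at most $K^{-1}A_id\le0$. Hence $A_id=0$ on $I_\kappa$. □

The solutions of $(E)$ are global and bounded [4, Theorem 3.1], and the distance between two of them is nonincreasing. The map $\Psi_T:u(0)\mapsto u(T)$ is an analytic local diffeomorphism.

Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $V$ and $V^\perp$, and put

$$G(z,r)=\sum_{i\in I_\kappa}\lambda_i(r)\big(e^{A_iz/r}-1\big)A_i'.$$

This vector belongs to $V^\perp$, depends on $z$ only through $\Pi^\perp z$, and satisfies $\langle G(z,r),z\rangle\ge0$. Along a solution we write $\mu_i(t)=e^{-s_i(u(t))/r(t)}$, and we often omit the argument $t$. From (2.1) and $\Pi c=0$ we get

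$$\dot u=-G(u-x(r),r)+\sum_{i\notin I_\kappa}(\lambda_i-\mu_i)A_i',\tag{2.2}$$

$$\Pi\dot u=-\sum_{i\notin I_\kappa}\mu_i\,\Pi A_i'.\tag{2.3}$$

Finally, a smooth function $g$ is *Gevrey of order $q\ge1$* if locally there is a constant $C$ such that

$$\|\partial^\alpha g\|\le C^{k+1}(k!)^q\qquad\text{for all }k\ge0\text{ and }|\alpha|=k.\tag{2.4}$$

Order 1 means real analytic. If $\Gamma$ is analytic, then $g\circ\Gamma$ locally satisfies (2.4) with a constant depending only on $C$ and $\Gamma$. To see this, replace $g$ by its Taylor polynomial of degree $k$. This polynomial is bounded by $2C(k!)^{q-1}$ on the complex $\ell^1$-ball of radius $1/(2C)$, and Cauchy's estimates apply to its composition with $\Gamma$.

## 3. The location of the limit

We denote by $\Phi_T(x)$ the limit of the solution with $u(T)=x$, and set $\Phi=\Phi_0=\Phi_T\circ\Psi_T$. The existence of the limit is due to Baillon and Cominetti [3]. We need a first estimate of its position, which we obtain, together with existence, by adapting the proof of [4, Theorem 3.2].

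**Proposition 3.1.** *Every solution of $(E)$ converges to a point of $S_\kappa$. Every point of $\operatorname{ri}S_\kappa$ is in the range of $\Phi_T$ for all large $T$.*

**Proof.** Step 1: *A stability estimate.* Let $B\subset\operatorname{ri}S_\kappa$ be compact, let $\bar x\in B$, and put $y(t)=\bar x+x(r(t))-x^*$. The points $y$ and $x(r)$ have the same slacks for $i\in I_\kappa$. Hence $\|\nabla_xf(y,r)\|\le Ce^{-(\kappa+\gamma)/r}$, with $C$ and $\gamma>0$ independent of $\bar x\in B$. By convexity,

$$\frac d{dt}\|u-y\|\le\|\dot y+\nabla_xf(y,r)\|.$$

For $t\ge T$ this gives

$$\|u(t)-\bar x\|\le\|u(T)-\bar x\|+3Mr(T)+C\int_T^\infty e^{-(\kappa+\gamma)/r(s)}ds.\tag{3.1}$$

The last two terms tend to $0$ as $T\to\infty$. Therefore $\lim\|u(t)-\bar x\|$ exists for $\bar x\in\operatorname{ri}S_\kappa$, and by density for all $\bar x\in S_\kappa$.

Step 2: *A cluster point in $S_\kappa$.* Each term of

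$$\Delta=\langle-\dot u,u-x(r)\rangle=\sum_i(\mu_i-\lambda_i)\big(s_i(x(r))-s_i(u)\big)$$

is nonnegative. Moreover $\Delta$ is integrable, because $\frac d{dt}\frac12\|u-x(r)\|^2\le-\Delta+C|\dot r|$.

Choose $\alpha_k\ge0$ tending to $\kappa$ with $\int^\infty e^{-\alpha_k/r}dt=\infty$, taking $\alpha_k=0$ if $\kappa=0$. There are times $t_k\to\infty$ at which $\Delta\le k^{-1}e^{-\alpha_k/r}$. We may assume that $u(t_k)\to p$.

Suppose that $s_i(p)\ne s_i^*$. Along $t_k$, the $i$-th term of $\Delta$ is then equivalent to $|s_i(p)-s_i^*|\max\{\mu_i,\lambda_i\}$. Thus $\max\{\mu_i,\lambda_i\}=o(e^{-\alpha_k/r})$. This implies $s_i(p)\ge\kappa$ and, by (2.1), $i\notin I_0$.

Lemma 2.1 now applies to $d=p-x^*$, and we obtain $p\in S_\kappa$. By Step 1, $u(t)\to p$.

Step 3: *Attainment.* Let $p\in\operatorname{ri}S_\kappa$. Take for $B\subset\operatorname{ri}S_\kappa$ a closed ball of $x^*+V$ centered at $p$. By (3.1), $\Phi_T$ tends uniformly to the identity on $B$. For large $T$ the continuous map $x\mapsto p+x-\Phi_T(x)$ therefore sends $B$ into itself. By Brouwer's theorem it has a fixed point, where $\Phi_T=p$. □

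The main task is to exclude the relative boundary of $S_\kappa$. For $\theta>0$ and $\sigma\ge0$ let

$$h_\theta(\sigma,r)=\theta\min\{1,e^{(\theta\sigma-\kappa)/r}\}.$$

This function is nondecreasing in $\theta$ and $\sigma$, and it is at least $\theta e^{-\kappa/r}$.

**Lemma 3.2.** *For each $\eta>0$ there is $\theta>0$ such that*

$$\langle G(z,r),z\rangle\ge\|z\|\,h_\theta(\|z\|,r)$$

*whenever $0<r\le r(0)$, $z\in V^\perp$ and $\|z\|\ge\eta r$.*

**Proof.** By Lemma 2.1 and compactness of the unit sphere, there is $\delta>0$ such that every nonzero $z\in V^\perp$ satisfies one of two alternatives. Either $A_iz\ge\delta\|z\|$ for some $i\in I_\kappa$, or $A_iz\le-\delta\|z\|$ for some $i\in I_0$. By (2.1), the corresponding term of $\langle G(z,r),z\rangle$ is at least

$$K^{-1}(1-e^{-\delta\eta})\,\delta\|z\|\,e^{(\delta\|z\|-\kappa)/r}\qquad\text{or}\qquad K^{-1}(1-e^{-\delta\eta})\,\delta\|z\|,$$

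respectively. All the other terms are nonnegative. □

**Lemma 3.3.** *Assume the Tail Condition and let $\theta>0$. No positive locally Lipschitz function $N$ which tends to $0$ can satisfy $\dot N\le-h_\theta(N,r)$ for almost all large $t$.*

**Proof.** If $\kappa=0$ the inequality reads $\dot N\le-\theta$, which is impossible. If $\kappa>0$, then eventually $\theta N<\kappa$. Since $r$ is nonincreasing, for large $t$ and almost all $s\ge t$ we have

$$\theta e^{-\kappa/r(s)}\le-\dot N(s)\,e^{-\theta N(s)/r(t)}.$$

Integration in $s$ gives $\int_t^\infty e^{-\kappa/r(s)}ds\le r(t)/\theta^2$, contrary to the Tail Condition. □

**Theorem 3.4.** *Under the Tail Condition, the set of limits of the solutions of $(E)$, over all initial conditions $(t_0,u_0)$, is exactly $\operatorname{ri}S_\kappa$.*

**Proof.** Let $u(t)\to p\in S_\kappa$, and put $J=\{i\notin I_\kappa:s_i(p)=\kappa\}$. By Proposition 3.1 it suffices to show that $J$ is empty. We assume that it is not, and construct a function forbidden by Lemma 3.3. All estimates below are for large $t$.

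Step 1: *The direction of approach.* For $i\notin I_\kappa\cup J$ we have $s_i(p)>\kappa$. Hence $\mu_i$ is integrable, it is $o(e^{-\kappa/r})$, and it is $o(\mu_j)$ for $j\in J$.

The vector $d=x^*-p\in V$ satisfies $A_jd<0$ for $j\in J$. Taking the scalar product of (2.3) with $d$, and using that $u$ is bounded, we see that these $\mu_j$ are integrable too. Put

$$\Lambda_j(t)=\int_t^\infty\mu_j(s)\,ds,\qquad\Lambda=\sum_{j\in J}\Lambda_j>0 .$$

Integration of (2.3) yields

$$\Pi(u-p)=\sum_{j\in J}\Lambda_j\,\Pi A_j'+o(\Lambda).\tag{3.2}$$

Taking the scalar product with $d$ again, we get

$$\Lambda\le C\|u-p\|.\tag{3.3}$$

We claim that, for some $\delta>0$,

$$\max\Big\{\|\Pi^\perp(u-p)\|,\ \max_{j\in J}A_j(u-p)\Big\}\ge2\delta\|u-p\|.\tag{3.4}$$

Otherwise $(u-p)/\|u-p\|$ has a cluster point $w\in V$ with $A_jw\le0$ for all $j\in J$. By (3.2) and (3.3), $w=\sum_{j\in J}\alpha_j\Pi A_j'$ with $\alpha_j\ge0$. Then $1=\|w\|^2=\sum_{j\in J}\alpha_jA_jw\le0$, which is absurd.

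Step 2: *The function $N$.* Put

$$v=u-p-(x(r)-x^*),\qquad N=\|v\|+Mr+(a+2)\Lambda .$$

Then $N>0$ and $N\to0$. By (2.1), $\|v-(u-p)\|\le Mr$, so that

$$K^{-1}\le\mu_j\,e^{(\kappa-A_jv)/r}\le K\qquad(j\in J).\tag{3.5}$$

Since $p-x^*\in V$, equation (2.2) becomes

$$\dot v=-G(v,r)-\sum_{j\in J}\mu_jA_j'-\dot r\,\frac{dx}{dr}+o(e^{-\kappa/r}).\tag{3.6}$$

We estimate $\dot N$ separately at the times when $\|v\|\ge Rr$ and when $\|v\|<Rr$. Here $R\ge1$ is a large constant, to be fixed in the next step.

Step 3: *The times when $\|v\|\ge Rr$.* If $R$ is large, (3.4) shows that either $\|\Pi^\perp v\|\ge\delta\|v\|$, or $A_jv\ge\delta\|v\|$ for some $j\in J$. In the first case we use Lemma 3.2 with $\eta=\delta$, and in the second we use (3.5). In both cases, one of the numbers $\langle G(v,r),v\rangle$ and $\mu_jA_jv$ $(j\in J)$ is at least $\|v\|h_{\theta_1}(\|v\|,r)$, where $\theta_1>0$ does not depend on $R$.

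Each of these numbers is at least $-Kre^{-\kappa/r}$, by (3.5) and the inequality $\xi e^\xi\ge-1$. As $\dot\Lambda\le0$, (3.6) gives

$$\dot N\le-h_{\theta_1}(\|v\|,r)+\big(mK/R+o(1)\big)e^{-\kappa/r}.$$

We fix $R$ so large that also $mK/R\le\theta_1/4$. Then $\dot N\le-\frac12h_{\theta_1}(\|v\|,r)$.

Step 4: *The times when $\|v\|<Rr$.* Now (3.5) gives $\mu_j\ge K^{-1}e^{-aR}e^{-\kappa/r}$ for $j\in J$. The last term of (3.6) is therefore smaller in norm than $\sum_J\mu_j$. Consequently, at almost all such times,

$$\frac d{dt}(\|v\|+Mr)\le(a+1)\sum_{j\in J}\mu_j .$$

Hence $\dot N\le-\sum_J\mu_j\le-K^{-1}e^{-aR}e^{-\kappa/r}$. At these times we also have $h_\theta(\|v\|,r)\le\theta e^{\theta R}e^{-\kappa/r}$ for every $\theta$.

Step 5: *The contradiction.* By Steps 3 and 4, there is $\theta>0$ such that $\dot N\le-h_\theta(\|v\|,r)$ for almost all large $t$. By (3.3), $N\le C_1(\|v\|+r)$ for some $C_1\ge1$. With $\theta'=\theta e^{-\theta}/C_1$ we have $\theta'N\le\theta\|v\|+\theta r$, and so $h_{\theta'}(N,r)\le h_\theta(\|v\|,r)$. This contradicts Lemma 3.3. □

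**Corollary 3.5.** *For every schedule, with $0\le\kappa\le\infty$, and every initial condition, $u_\infty\in\operatorname{ri}S$. That is, the constraints active at $u_\infty$ are exactly those active at all optimal solutions.*

**Proof.** If $\kappa=0$, the Tail Condition holds and Theorem 3.4 applies. If $0<\kappa<\infty$, then $u_\infty\in S_\kappa\subset\operatorname{ri}S$. If $\kappa=\infty$, then $u_\infty=x^*$. □

## 4. The regularity of the limit map

The right-hand side of $(E)$ is an entire function of $u$, so we may consider complex solutions. We give $\mathbb C^n$ its Hermitian product. For $|\zeta|\le1$ we have

$$\operatorname{Re}\big[(e^\zeta-1)\bar\zeta\big]=|\zeta|^2\int_0^1\operatorname{Re}e^{s\zeta}\,ds\ge|\zeta|^2/6.\tag{4.1}$$

The next lemma shows that the flow up to time $t$ is holomorphic on balls of radius $r(t)/a$, whatever the length of the time interval. It also holds for constant $r$.

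**Lemma 4.1.** *Let $u$ be a real solution on $[T,t]$. Let $w$ be a complex solution with $\|w(T)-u(T)\|<r(t)/a$. Then $w$ exists on $[T,t]$ and depends holomorphically on $w(T)$, and $\|w-u\|$ is nonincreasing on this interval.*

**Proof.** Put $\zeta_i=A_i(w(s)-u(s))/r(s)$. As long as $s\le t$ and $\|w(s)-u(s)\|<r(t)/a$, we have $|\zeta_i|\le1$. By (4.1),

$$\frac d{ds}\tfrac12\|w-u\|^2=-r(s)\sum_i\mu_i(s)\operatorname{Re}\big[(e^{\zeta_i}-1)\bar\zeta_i\big]\le0 .$$

So the bound persists and $w$ does not blow up. Holomorphic dependence on the initial value is standard. □

We shall write $\Phi$ as an integral of exponentially small functions which are holomorphic on these shrinking balls. The passage from such approximations to Gevrey bounds is a known device, used for instance in KAM theory [12].

**Theorem 4.2.** *For a schedule with $\kappa<\infty$, the following are equivalent.*

*(a) The Tail Condition holds.*

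*(b) For every program $(P)$, the map $\Phi$ takes its values in $\operatorname{ri}S_\kappa$.*

*(c) For every program $(P)$, the map $\Phi$ is Gevrey of order 2 on $\mathbb R^n$, and $D\Phi(u_0)$ has range $V$ at every $u_0$.*

*(d) For every program $(P)$, the map $\Phi$ is of class $C^2$.*

**Proof.** Theorem 3.4 shows that (a) implies (b), and clearly (c) implies (d).

Step 1: *(b) implies (c).* Let $u$ be the solution with $u(0)=u_0$, and let $p\in\operatorname{ri}S_\kappa$ be its limit. Choose $\gamma,\rho>0$ such that $s_i\ge\kappa+2\gamma$ on $B(p,2\rho)$ for all $i\notin I_\kappa$. Let $T$ be so large that $\|u(t)-p\|\le\rho$ for $t\ge T$.

The solution starting at time $T$ from $x\in B(u(T),\rho)$ stays in $B(p,2\rho)$. Denote its functions $\mu_i$ by $\mu_i(t,x)$. By (2.3) and Proposition 3.1,

$$\Phi_T(x)=\Pi^\perp x^*+\Pi x-\sum_{i\notin I_\kappa}\Pi A_i'\int_T^\infty\mu_i(t,x)\,dt.\tag{4.2}$$

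Let $i\notin I_\kappa$. By Lemma 4.1, $\mu_i(t,\cdot)$ extends holomorphically to the complex ball of center $x$ and radius $r(t)/a$. There it is bounded by $e^{1-(\kappa+2\gamma)/r(t)}$. We apply Cauchy's estimates and the inequality $r^{-k}e^{-\gamma/r}\le k!\,\gamma^{-k}$. For $|\alpha|=k$ this gives

$$|\partial_x^\alpha\mu_i(t,x)|\le e\,k!\Big(\frac{a\sqrt n}{r}\Big)^ke^{-(\kappa+2\gamma)/r}\le e\,(k!)^2\Big(\frac{a\sqrt n}{\gamma}\Big)^ke^{-(\kappa+\gamma)/r}.$$

The last factor is integrable in $t$. We may therefore differentiate (4.2) under the integral sign, and $\Phi_T$ is Gevrey of order 2 near $u(T)$.

The case $k=1$ also shows that $\|D\Phi_T(u(T))-\Pi\|<1$ for large $T$. This derivative has values in $V$, so it maps $V$ onto $V$. Since $\Psi_T$ is an analytic local diffeomorphism, both assertions in (c) follow for $\Phi=\Phi_T\circ\Psi_T$.

Step 2: *If (a) fails, a half-line can be sent to one point.* In this case $\kappa>0$, and there is a constant $L$ such that

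$$\tau(t):=\int_t^\infty e^{-\kappa/r(s)}ds\le L\,r(t)\qquad(t\ge0).$$

Take $n=1$, $c=0$, and the two constraints $\pm\nu x\le2\kappa$, where $\nu^2=1/(3eL)$. In the variable $\sigma=\kappa+\nu x$, the set $S_\kappa$ is $[0,2\kappa]$ and $(E)$ reads

$$\dot\sigma=\nu^2\big(e^{-(\kappa+\sigma)/r}-e^{-(3\kappa-\sigma)/r}\big).$$

Let $\phi(\sigma_0)\in[0,2\kappa]$ be the limit of the solution with $\sigma(0)=\sigma_0$. The function $\phi$ is nondecreasing and Lipschitz, and $\phi(\kappa)=\kappa$.

For $\varepsilon\ge0$, no solution can cross the curve $\varepsilon-\tau(t)/L$ from below. Indeed, at a point of contact $\sigma\ge-r$, so that $\dot\sigma\le e^{-\kappa/r}/(3L)$, whereas the curve has slope $e^{-\kappa/r}/L$.

Taking $\varepsilon=0$, we see that $\phi$ vanishes on $(-\infty,-r(0)]$. Let $\bar\sigma<\kappa$ be its largest zero.

Step 3: *The function $\phi$ is not $C^2$ near $\bar\sigma$.* Let $\bar\sigma<\sigma_0<\kappa$, and put $\varepsilon=\phi(\sigma_0)\in(0,\kappa]$. Then

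$$\varepsilon-r(t)\le\sigma(t)<\kappa\qquad(t\ge0).$$

The upper bound holds because $\kappa$ is an equilibrium. If the lower bound failed, the solution would be trapped below $\varepsilon'-\tau/L$ for some $\varepsilon'\in[0,\varepsilon)$.

The variational equation and the inequality $e^{-\varepsilon/r}/r\le1/(r+\varepsilon)$ now give

$$-\ln\frac{\partial\sigma(t)}{\partial\sigma_0}=\nu^2\int_0^t\frac{e^{-(\kappa+\sigma)/r}+e^{-(3\kappa-\sigma)/r}}{r}\,ds\le C+\frac1{3L}\int_0^\infty\frac{-\dot\tau}{r+\varepsilon}\,ds .$$

Integrating by parts and using $\tau\le Lr$, we find

$$\int_0^\infty\frac{-\dot\tau}{r+\varepsilon}\,ds=\frac{\tau(0)}{r(0)+\varepsilon}+\int_0^\infty\frac{\tau\,|\dot r|}{(r+\varepsilon)^2}\,ds\le L+L\ln\Big(1+\frac{r(0)}\varepsilon\Big).$$

Thus $\partial\sigma(t)/\partial\sigma_0\ge\delta\,\phi(\sigma_0)^{1/3}$, with $\delta>0$ independent of $t$ and $\sigma_0$.

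Integrate this over subintervals of $(\bar\sigma,\kappa)$ and let $t\to\infty$. We get $\phi'\ge\delta\phi^{1/3}$ almost everywhere on that interval, where $\phi$ is positive. Consequently

$$\phi(\sigma_0)\ge\big(\tfrac23\delta\,(\sigma_0-\bar\sigma)\big)^{3/2}\qquad(\bar\sigma<\sigma_0<\kappa).$$

As $\phi$ vanishes to the left of $\bar\sigma$, it is not $C^2$. Hence (d) implies (a). □

To obtain analyticity, complex perturbations in the directions of $V^\perp$ must be shown to shrink at least as fast as $r$. The Slope Condition ensures this.

**Theorem 4.3.** *If $\kappa<\infty$ and the Slope Condition holds, then $\Phi$ is real analytic on $\mathbb R^n$.*

**Proof.** Let $u$ be a real solution. Its limit $p$ lies in $\operatorname{ri}S_\kappa$, by Theorem 3.4. Choose $\gamma,\rho>0$ such that, for $i\notin I_\kappa$, we have $s_i^*\ge\kappa+\gamma$, and $\operatorname{Re}s_i\ge\kappa+\gamma$ on the closed complex ball $B(p,3\rho)$.

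For a complex solution $w$ put $z=\Pi^\perp(w-x(r))$. While $w$ is in this ball, (2.2), (2.3) and the Slope Condition give

$$\dot z=-G(z,r)+o(e^{-\kappa/r}),\qquad\|\Pi\dot w\|\le Ce^{-(\kappa+\gamma)/r},\tag{4.3}$$

uniformly in $w$.

Consider first $w=u$. There are arbitrarily large times $T$ with $\|z(T)\|<r(T)/a$. Otherwise Lemma 3.2 and (4.3) would give $\frac d{dt}\|z\|\le-h_{\theta/2}(\|z\|,r)$ for all large $t$, contrary to Lemma 3.3.

Fix a large such $T$. Let $U$ be the set of complex initial values $w(T)$ for which

$$\|z(T)\|<r(T)/a,\qquad\|\Pi(w(T)-p)\|<\rho .$$

This is an open neighborhood of $u(T)$. We claim that the solutions starting in $U$ satisfy

$$\|z(t)\|<r(t)/a,\qquad\|\Pi(w(t)-p)\|<2\rho\qquad(t\ge T).\tag{4.4}$$

Up to the first time at which (4.4) fails, we have $\|w-p\|\le2\rho+(M+1/a)r\le3\rho$, so (4.3) applies. For $T$ large, the total variation of $\Pi w$ is then less than $\rho$. Hence the second inequality cannot fail.

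At a time when $\|z\|=r/a$, (4.1) and (2.1) yield

$$\operatorname{Re}\langle G(z,r),z\rangle\ge\frac1{6r}\sum_{i\in I_\kappa}\lambda_i|A_iz|^2\ge\delta\,e^{-\kappa/r}\|z\|$$

for a fixed $\delta>0$, because these rows span $V^\perp$. Therefore

$$\frac d{dt}\big(\|z\|-r/a\big)\le(-\delta+o(1))\,e^{-\kappa/r}<0,$$

and the first inequality cannot fail either. This proves the claim.

By (4.3) and (4.4), the holomorphic maps $w(T)\mapsto w(t)$ converge uniformly on $U$ as $t\to\infty$. Their limit is a holomorphic extension of $\Phi_T$. Hence $\Phi=\Phi_T\circ\Psi_T$ is analytic near $u(0)$. □

Our last result shows that the order in Theorem 4.2 is optimal. Let $\mathcal R$ be the set of $C^\infty$ functions on $[0,\infty)$ with $\dot r<0$ and $0<r(t)\le1/(1+t)$. All of them are Fast Decay schedules. As a $G_\delta$ subset of the Fréchet space $C^\infty([0,\infty))$, the set $\mathcal R$ is a Baire space.

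**Theorem 4.4.** *Consider the program $(P_*)$, and let $\Omega=(0,\frac12)\times(-\infty,0)$. For every $r$ in a dense $G_\delta$ subset of $\mathcal R$, there is no nonempty open subset of $\Omega$ on which $\Phi$ is Gevrey of an order less than 2.*

**Proof.** For this program $(E)$ is

$$\dot y=-2e^{(z-1)/r}\sinh(y/r),\qquad\dot z=1-e^{z/r}-2e^{(z-1)/r}\cosh(y/r).\tag{4.5}$$

The set $\Omega$ is forward invariant, and in it

$$|\dot y|\le e^{-1/(2r(t))}\le e^{-(1+t)/2}.\tag{4.6}$$

Let $Y^r$ be the first component of $\Phi$. By (4.6) and continuous dependence on bounded time intervals, $r\mapsto Y^r(u_0)$ is continuous on $\mathcal R$ for each $u_0\in\Omega$.

For an open ball $B\subset\Omega$ with rational center and radius, and an integer $j\ge1$, let $F(B,j)$ be the set of $r\in\mathcal R$ such that

$$|\partial^\alpha Y^r|\le j^{|\alpha|+1}(|\alpha|!)^{2-1/j}\quad\text{on }B,\text{ for all }\alpha.\tag{4.7}$$

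By Ascoli's theorem these bounds pass to pointwise limits, so $F(B,j)$ is closed. It suffices to prove that it has empty interior. Suppose that $r$ is an interior point.

Step 1: *Reduction to a constant parameter.* There is $t_1>0$ such that $F(B,j)$ contains every element of $\mathcal R$ which agrees with $r$ on $[0,t_1]$. Let $(\bar y,-T)\in\Omega$ be the image of the center of $B$ under $\Psi_{t_1}$. For $\rho>0$, let $H_\rho$ be the first component of the time-$T$ map of (4.5) with $r\equiv\rho$.

For small $\rho$, choose schedules $r_l\in\mathcal R$ which agree with $r$ on $[0,t_1]$, tend pointwise to $\rho$ on $(t_1,t_1+T)$, and tend pointwise to $0$ on $(t_1+T,\infty)$. On each interval $[t_1,t_1+T-\varepsilon]$ their solutions converge to the solution with constant parameter $\rho$. By (4.6) and dominated convergence, the remaining variation of $y$ is at most $\varepsilon+o(1)$. Hence $Y^{r_l}\to H_\rho\circ\Psi_{t_1}$ pointwise on $B$, and this limit satisfies (4.7).

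Put $g_\rho(\xi)=H_\rho(\bar y,\xi-T)$. Near $\xi=0$ this is the composition of $H_\rho\circ\Psi_{t_1}$ with an analytic curve which does not depend on $\rho$. By the observation following (2.4),

$$|g_\rho^{(k)}(0)|\le C^{k+1}(k!)^{2-1/j}\qquad\text{for all }k\text{ and all small }\rho.\tag{4.8}$$

Step 2: *An asymptotic formula for $g_\rho$.* Let $\xi\in\mathbb C$ with $|\xi|\le\rho/2$. Let $(y,z)$ be the solution on $[0,T]$ with parameter $\rho$ and initial value $(\bar y,\xi-T)$. Here $a=\sqrt2$, so by Lemma 4.1 this solution stays within $\rho/2$ of a real solution lying in $\Omega$.

We write $\mathcal E$ for any quantity which is $O(e^{-\gamma/\rho})$ for some fixed $\gamma>0$, uniformly in $\xi$ and in time. The function $e^{z/\rho}$ is uniformly bounded, and $e^{(\pm y-1)/\rho}=\mathcal E$. Hence $y=\bar y+\mathcal E$. Since $\bar y>0$, it follows that

$$\dot y=-\omega\,e^{z/\rho}(1+\mathcal E),\qquad\omega:=2e^{-1/\rho}\sinh(\bar y/\rho).$$

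The function $X=e^{-z/\rho}$ satisfies $\rho\dot X=1-X+\mathcal E$, with $X(0)=e^{(T-\xi)/\rho}$. Thus $X(T)=1+e^{-\xi/\rho}+\mathcal E$. As $|\operatorname{Im}z|\le\rho/2$, we have $-z(T)=\rho\log X(T)$ with the principal logarithm. Integrating the second equation in (4.5), we obtain

$$\int_0^Te^{z/\rho}dt=\xi-z(T)+\mathcal E=\rho\big[\log(1+e^{\xi/\rho})+\mathcal E\big].$$

Therefore, for some $\gamma>0$,

$$g_\rho(\rho\zeta)=\bar y-\omega\rho\big[\log(1+e^\zeta)+O(e^{-\gamma/\rho})\big]\qquad(|\zeta|\le\tfrac12).\tag{4.9}$$

Step 3: *Derivatives of order comparable to $1/\rho$.* The Taylor series $\sum\ell_k\zeta^k$ of $\log(1+e^\zeta)$ has radius of convergence $\pi$. Hence $|\ell_k|\ge4^{-k}$ for infinitely many $k$.

For such a $k$ take $\rho=\gamma/(k\ln16)$. By Cauchy's estimate, the $k$-th Taylor coefficient of the error term in (4.9) is $O(2^k16^{-k})=O(8^{-k})$. Also $\omega\ge e^{-1/\rho}$ for small $\rho$. For the large values of $k$ under consideration we thus have

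$$|g_\rho^{(k)}(0)|\ge\tfrac12\,k!\,e^{-1/\rho}\rho^{1-k}4^{-k}\ge C^{-k}(k!)^2 .$$

This contradicts (4.8). □

**Remark 4.5.** Suppose that $r(t)=1/(\ln t+\beta\ln\ln t)$ for large $t$. Then

$$\kappa=1,\qquad e^{-\kappa/r}=t^{-1}(\ln t)^{-\beta},\qquad|\dot r|\sim t^{-1}(\ln t)^{-2}.$$

If $\beta<2$, the Slope Condition holds, and $\Phi$ is analytic for every program. If $\beta\ge2$, the Tail Condition fails, and $\Phi$ is not $C^2$ for some program in one variable. All these schedules are asymptotically equivalent to $1/\ln t$.

**Remark 4.6.** Under the Tail Condition, Theorem 4.2 shows that the initial points leading to a given limit form a smooth submanifold of codimension $\dim S_\kappa$, or the empty set. In particular, under Fast Decay and when $S$ is not a single point, each optimal solution attracts only a Lebesgue null set, and no trajectory converges to a vertex.
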